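# Unconditional Convergence of Human-Machine Modeling and Optimization via Entropic Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The AREA algorithm of Zheng and de Veciana alternates between fitting a model of a human to observed moments and optimizing an entropy-regularized machine policy against that model. Their convergence theorem adds a step-dependent constraint and shows that a sequence of estimated values converges. It gives no rate and does not show that the models or policies converge. Moreover, the constraint can be infeasible. We change only the estimation step and obtain an algorithm that is feasible for every human and all features, even features chosen adaptively. Its squared prediction errors, summed over all iterations, are at most $6(1+\Gamma)T\log|\mathcal H|$. Here $T$ is the length of the interaction, $\mathcal H$ is the set of human responses, and $\Gamma$ is the range of the weighted reward. For $\Gamma\le T$ this is optimal up to an absolute constant. If past constraints are kept, the models and policies converge to a consistent pair, whose true regularized reward is the largest that the data can certify for any policy. We also show that insisting on an unmodified maximum entropy model, or on an exactly monotone true reward, has superpolynomial cost.

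## 1 Introduction

A system that tutors, advises or advertises to people usually acts on a model of their behavior, and fits that model to data produced by its own actions. Each new model changes the policy, and each new policy changes the data. One would like this loop to settle on a model that correctly predicts what happens under the policy it recommends.

Zheng and de Veciana [1] formalized the loop, for humans with arbitrary memory, as the Alternating Reward-Entropy Ascent (AREA) algorithm. Their convergence theorem leaves three difficulties open.

*Feasibility.* The theorem requires each new model to value the current policy at least as highly as the previous model did. When the previous model was too optimistic, the data can contradict this requirement, and the algorithm has no next iterate.

*What converges.* The conclusion concerns one number per iteration, computed under the estimated model. It need not be the reward obtained from the real human.

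*Number of iterations.* Every iteration involves real people. The space of models has dimension exponential in $T$, so compactness and dimension counting give no useful bound.

*Contributions.* We introduce *Projected AREA*, which keeps the machine optimization of [1] and replaces the estimation step by an entropic projection. Our main result, Theorem 3, addresses all three difficulties. In particular, the number of iterations at which a measured moment is mispredicted by $\epsilon$ or more is at most
$$6(1+\Gamma)\,T\log|\mathcal H|\,/\,\epsilon^2 .$$
There is no assumption of realizability, coverage, short memory or weak feedback, and no dependence on the number of features or machine actions. Theorem 5 gives a matching lower bound.

The remaining results explain the form of the main theorem. Unmodified maximum entropy models can need superpolynomially many interactions (Theorem 1), although the structured features of [1] can be enlarged to give exact convergence in polynomial time (Theorem 2). The constraint of [1] can be repaired so that the true reward never decreases (Theorem 4), but every rule with that property can be forced into exponentially many errors (Theorem 5). Proofs are in the appendices.

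## 2 Problem Formulation

The machine and the human alternate for $T$ rounds, choosing from finite sets $\mathcal M$ and $\mathcal H$ with $|\mathcal H|\ge2$. A *path* is a sequence $\omega=(m_1,h_1,\dots,m_T,h_T)$, and a *node* is a prefix of a path. Superscripts denote prefixes, as in $m^t=(m_1,\dots,m_t)$.

A *model* $P$ specifies a distribution $P(\cdot|x)$ at each node where the human moves. A *policy* $Q$ does the same where the machine moves. We write $P(x)$ and $Q(x)$ for the products of the respective conditional probabilities along $x$. Thus $P(\omega)$ is the causally conditioned probability $P(h^T\|m^T)$, and the interaction has law $PQ(\omega)=P(\omega)Q(\omega)$. The true human $P^*$ is an arbitrary model.

The vectors $(P(\omega))_\omega$ form a polytope $\mathcal C_H$, on which each $P(x)$ is linear. Convexity and convergence of models refer to these vectors. At nodes with $P(x)=0$ the conditionals are arbitrary unless we specify them. We write $P\ll P'$ if $P'(\omega)=0$ implies $P(\omega)=0$. Entropy, relative entropy and total variation distance are $\mathbb H$, $D$ and $\mathrm{TV}$. Logarithms are natural.

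### 2.1 Human model estimation

At iteration $n$ the machine deploys a policy $\hat Q^{(n)}$, and the data yield a set $\mathcal K_n$ of acceptable models. A feature $f(\omega)$ is *matched at iteration $n$* if
$$E_{P\hat Q^{(n)}}[f]=E_{P^*\hat Q^{(n)}}[f]\qquad\text{for all }P\in\mathcal K_n .$$
In [1], the set $\mathcal K_n$ is given by fixed lists of matched features and moment inequalities. We require only that the constraints be convex and true.

**Assumption 1.** Each $\mathcal K_n\subseteq\mathcal C_H$ is closed and convex, and contains $P^*$.

The sets may depend on the past in any way. This allows confidence intervals, features chosen to refute the current model, and constraints retained from earlier iterations.

The *unmodified estimate* of [1] maximizes the causal entropy $E_{P\hat Q^{(n)}}[-\log P]$ over $P\in\mathcal K_n$.

### 2.2 Machine optimization

Fix a reward $r(\omega)$ and a weight $\gamma>0$. The regularized reward and its optimum are
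$$J_P(Q)=E_{PQ}[\gamma r-\log Q],\qquad V(P)=\max_Q J_P(Q).$$
The function $J_P(Q)$ is linear in $P$, and $V$ is convex and continuous. We write $Q_P$ for the maximizer constructed in Section 4.1, and put
$$\Gamma=\gamma(\max r-\min r),\qquad A=T\log|\mathcal H| .$$

### 2.3 Closing the loop

Every version of AREA chooses $\hat P^{(n)}\in\mathcal K_n$ and then deploys $\hat Q^{(n+1)}=Q_{\hat P^{(n)}}$.

**Definition 1 (Consistency and errors).** A model $P$ is *$\epsilon$-consistent* for a family of features if $|E_{PQ_P}[f]-E_{P^*Q_P}[f]|\le\epsilon$ for each of them. Iteration $n$ is an *$\epsilon$-error* if some feature with values in $[0,1]$ that is matched at iteration $n$ satisfies
$$\big|E_{\hat P^{(n-1)}\hat Q^{(n)}}[f]-E_{P^*\hat Q^{(n)}}[f]\big|\ge\epsilon .$$

The convergence theorem of [1] adds to the estimation problem the constraint
$$J_P(\hat Q^{(n)})\ge V(\hat P^{(n-1)}).\tag{1}$$
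It concludes that $L^{(n)}:=J_{\hat P^{(n)}}(\hat Q^{(n)})$ is bounded and nondecreasing. This presupposes that (1) can be met.

**Example.** Let $T=2$, $\mathcal H=\mathcal M=\{0,1\}$ and $r=m_1+2h_2$, with $r$ as the only feature. The human answers $h_2=1-m_1$. Under the uniform policy the mean reward is $3/2$, so the estimate $\hat P^{(0)}$ is the uniform model. The next policy plays $m_1=1$ with probability $q=e^\gamma/(1+e^\gamma)>1/2$ and plays $m_2$ uniformly. Its predicted mean reward is $1+q$, and its true mean reward is $2-q<1+q$. Its entropy is the same under every model. Hence every model that matches $r$ violates (1).

## 3 Related Work

*Performative prediction:* Repeated retraining converges when the data depend weakly on the deployed model [3]. Without that condition, finding a single stable model is PPAD-hard and can take exponentially many queries [4]. Perdomo [5] and Farina and Perdomo [6, 7] remove the condition by returning a mixture of models. Their guarantees hold on average over the mixture, and need not hold for any member. Kim and Perdomo [8] obtain a single predictor at a cost that grows with the number of decisions, which here is at least $|\mathcal M|^T$. We obtain a single model that is consistent under its own exact best response. This does not contradict [4], because we use the fact that the model affects the data only through that best response.

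*Misspecified and regularized control:* Fixed points of AREA resemble Berk–Nash equilibria [9], whose entropy-regularized form is studied in [10]. Work on KL-regularized learning, such as [17, 18], proves convergence to the optimal policy. It assumes a correctly specified class, and its bounds involve an eluder dimension or a factor exponential in $\Gamma$. We aim at consistency, as [1] does, and need neither.

*Sources of our tools:* For one fixed distribution, the fact that $O(A/\epsilon^2)$ entropic updates suffice to pass all tests underlies [11, 12]. The difficulty here is that the policy moves with the model. Lemma 1 is the soft Bellman recursion of [1, 2]. Lemma 2 is the Pythagorean inequality of Bregman [13] and of Grünwald and Dawid [14]. Combining reward and likelihood in one objective for model and policy appears in [15]. Lemma 3 is in the spirit of reverse Hölder inequalities for martingales [19]. Theorem 4 adapts the robust baseline regret of [16]. Theorem 1 is a reduction from fixed point search, like those in [4], and Theorem 5 uses the idea of a random access code [21].

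## 4 Solution to the Optimization Problems

### 4.1 Solution to the machine problem

Given a model $P$ and a function $u$ on paths, set $v=u$ on paths and define
$$v(x)=\sum_hP(h|x)\,v(xh),\qquad v(x)=\log\Big(\frac1{|\mathcal M|}\sum_m e^{v(xm)}\Big)\tag{2}$$
at human and machine nodes respectively. Let $Q_P^u(m|x)=e^{v(xm)-v(x)}/|\mathcal M|$.

**Lemma 1.** *For every policy $Q$,*
$$E_{PQ}[u-\log Q]=v(\emptyset)+T\log|\mathcal M|-D(PQ\,\|\,PQ_P^u).$$

The machine's best response is therefore $Q_P:=Q_P^{\gamma r}$. We also need an auxiliary policy, which is never deployed:
$$\tilde Q_P=Q_P^{\tilde u_P},\qquad \tilde u_P(\omega)=\gamma r(\omega)-\frac1A\sum_{x}\mathbb H\big(P(\cdot|x)\big).$$
The sum is over the $T$ human nodes on $\omega$, so $0\le\gamma r-\tilde u_P\le1$. This policy has a slight preference for paths on which the model finds the human predictable.

### 4.2 Solution to the estimation problem

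We score a model $P'$ against a human $P$ by
$$S(P',P)=E_{P\tilde Q_{P'}}\Big[\gamma r-\log\tilde Q_{P'}+\frac1A\log P'\Big],\qquad \Phi(P)=S(P,P).\tag{3}$$
By the chain rule, $E_{PQ}[\gamma r+A^{-1}\log P]=E_{PQ}[\tilde u_P]$ for every $Q$. Lemma 1 then gives
$$B(P,P'):=\Phi(P)-S(P',P)=\frac1A D(P\tilde Q_{P'}\|P'\tilde Q_{P'})+D(P\tilde Q_{P'}\|P\tilde Q_P),\tag{4}$$
$$\gamma\min r-1\le\Phi(P)-T\log|\mathcal M|\le\gamma\max r.\tag{5}$$

**Definition 2 (Projected AREA).** Let $\hat P^{(0)}$ minimize $\Phi$ over $\mathcal C_H$. For $n\ge1$, deploy $\hat Q^{(n)}=Q_{\hat P^{(n-1)}}$, obtain $\mathcal K_n$, and set
$$\hat P^{(n)}=\arg\min_{P\in\mathcal K_n}B(P,\hat P^{(n-1)}).$$

The first term of (4) is the maximum entropy principle with the previous model as prior. The second favors explanations of the data that call for little change of policy.

The analysis rests on two lemmas. Call a function of two models a *regular score* if it satisfies $S(P',P)\le S(P,P)$ and has the form
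$$S(P',P)=\sum_{\omega:P(\omega)>0}P(\omega)\big[b_\omega(P')+c_\omega(P')\log P'(\omega)\big].$$
Here $b_\omega$ must be bounded, $c_\omega$ must lie between two positive constants, and both must be continuous at every $P'$ with $P'(\omega)>0$.

**Lemma 2.** *The score (3) is regular. For any regular score, $\Phi(P)=S(P,P)$ is continuous, and $S(\cdot,P)$ is continuous with values in $[-\infty,\infty)$. If $a$ is linear and $P^+$ minimizes $\Phi-a$ over a convex set $\mathcal K\subseteq\mathcal C_H$, then*
$$S(P^+,P)-a(P)\ge\Phi(P^+)-a(P^+)\qquad\text{for all }P\in\mathcal K.$$

The divergence $B$ measures change under the auxiliary policy, whereas errors occur under the deployed one. The two policies are within a factor $e$ at each move, which over a whole path gives only $e^T$. The next lemma replaces that factor by a constant.

**Lemma 3.** *For all models $P$ and $P'$,*
$$E_{PQ_P}\big[Q_P/\tilde Q_P\big]\le3\qquad\text{and}\qquad \mathrm{TV}(PQ_P,P'Q_P)^2\le6A\,B(P',P).$$

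The three lemmas are proved in Appendix A.

## 5 Complexity of Unmodified AREA

We first show that the estimation problem has to change, however the policies are chosen. As in [1], a function is *decomposable* if it has the form $\sum_tf_t(h_t,m_t)$, and *path-based* if it is a multiple of the indicator of one path.

**Theorem 1.** *There is a constant $\epsilon_0>0$ such that, for infinitely many $T$, there is an instance with binary actions, $\gamma=1$, a decomposable reward with $\Gamma\le T$, and at most $T$ fixed decomposable features in $[0,1]$, with the following property. Suppose a randomized algorithm outputs an unmodified estimate, for a full-support policy and moment values of its choice. If, for every human, the output is $\epsilon_0$-consistent with probability at least $2/3$, then the algorithm needs $2^{\Omega(T/\log T)}$ interactions in the worst case.*

For the structured class of [1], it is enough to enlarge the list of features.

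**Theorem 2.** *Suppose the reward and all features are sums of decomposable functions and path-based functions on $p$ given paths. One can add $O((p+1)T^2|\mathcal H|^2|\mathcal M|^2)$ fixed, exactly matched features so that unmodified AREA, started from the uniform policy, satisfies $\hat P^{(T)}=\hat P^{(T-1)}$ for every human. Given the moments, each iteration takes a number of operations polynomial in $p,T,|\mathcal H|,|\mathcal M|$.*

The proofs are in Appendices B and C.

## 6 AREA Convergence

We now allow arbitrary rewards and features. Let
$$\varepsilon_n=\mathrm{TV}\big(\hat P^{(n-1)}\hat Q^{(n)},\,\hat P^{(n)}\hat Q^{(n)}\big).$$
Since $\hat P^{(n)}\in\mathcal K_n$, every $\epsilon$-error has $\varepsilon_n\ge\epsilon$.

**Theorem 3 (Main theorem).** *Under Assumption 1, Projected AREA has the following properties for every human, every reward and every $\gamma>0$.*

1. *Every estimation problem is convex and has a unique solution. The sequence $S^{(n)}=S(\hat P^{(n)},P^*)$ is bounded and nondecreasing, with $S^{(n)}-S^{(n-1)}\ge\varepsilon_n^2/(6A)$.*

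2. *We have*
$$\sum_{n\ge1}\varepsilon_n^2\le6(1+\Gamma)\,T\log|\mathcal H|.$$
*In particular, there are at most $6(1+\Gamma)A/\epsilon^2$ iterations that are $\epsilon$-errors.*

3. *Suppose past constraints are kept, so that $\mathcal K_{n+1}\subseteq\mathcal K_n$. Then $\hat P^{(n)}$ converges to a model $P^\infty\in\mathcal K_\infty:=\bigcap_n\mathcal K_n$. The policies converge to $Q_{P^\infty}$ at every node the human can reach. The model $P^\infty$ is $0$-consistent for every feature that is matched infinitely often.*

4. *Suppose also that the step-dependent feature $\gamma r-\log\hat Q^{(n)}$ of [1] is matched at each iteration $n$. Then $L^{(n)}$ equals the true regularized reward $J_{P^*}(\hat Q^{(n)})$, and*
$$L^{(n)}\ge\max_{1\le k\le n}L^{(k)}-(\Gamma+T\log|\mathcal M|)\,\varepsilon_n,$$
$$\lim_nL^{(n)}=\sup_nL^{(n)}=J_{P^*}(Q_{P^\infty})=\max_Q\min_{P\in\mathcal K_\infty}J_P(Q).$$

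The proof is in Appendix D.

*Remark:* One may start from any full-support model, with $B(P^*,\hat P^{(0)})$ in place of $1+\Gamma$. For the uniform model this quantity is at most $1+V(P^*)-J_{P^*}(\hat Q^{(1)})$. The total error is then controlled by the suboptimality of the first policy.

Exact moments are not needed.

**Corollary 1.** *Fix $d$ features with values in $[0,1]$ and $\epsilon,\delta\in(0,1)$. Put $n_0=\lfloor24(1+\Gamma)A/\epsilon^2\rfloor+1$. With probability at least $1-\delta$, Projected AREA finds an $\epsilon$-consistent model within $n_0$ iterations, using $\lceil8\epsilon^{-2}\log(2dn_0/\delta)\rceil$ interactions in each.*

On the instances of Theorem 1, this is polynomial in $T$.

In part 4 the true reward may decrease, by a square-summable amount. Exact monotonicity can be had by keeping the maximum entropy objective and replacing (1) with
$$J_P(\hat Q^{(n)})\ge V(P)-\rho_n,\qquad \rho_n=\min_{P\in\mathcal K_n}\big[V(P)-J_P(\hat Q^{(n)})\big]\ge0.\tag{6}$$

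**Theorem 4.** *Under Assumption 1, AREA with the constraint (6), started from the uniform policy, is always feasible. With the conditionals at zero-probability nodes chosen as in Appendix E,*
$$J_{P^*}(\hat Q^{(n+1)})\ge J_{P^*}(\hat Q^{(n)})+\rho_n\qquad\text{and}\qquad\sum_n\rho_n\le\Gamma .$$

Our last result shows that the rate in Theorem 3 is optimal, and that it cannot be combined with exact monotonicity. An *estimation rule* deterministically chooses $\hat P^{(0)}$, and then chooses each $\hat P^{(n)}\in\mathcal K_n$ from the sets seen so far. It is *monotone* if $J_P(\hat Q^{(n+1)})\ge J_P(\hat Q^{(n)})$ for all $n\ge1$ and all $P\in\mathcal K_1\cap\dots\cap\mathcal K_n$.

**Theorem 5.** *Let $|\mathcal M|=2$. In each case below there is a reward such that, for every rule of the stated kind, some human and some nested sets of true moment constraints force the stated number of errors.*

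*(a) If $0<\Gamma\le T$ and $2^{-T/32}\le\epsilon\le1/10$, every estimation rule has at least $(1+\Gamma)A/(7000\,\epsilon^2)$ iterations that are $\epsilon$-errors.*

*(b) If $|\mathcal H|=2$, $T$ is even and $\gamma>0$, every monotone rule has at least $2^{T/2}-1$ iterations that are $1$-errors.*

The proof is in Appendix F.

## 7 Conclusions

With a projection as its estimation step, AREA is feasible for every human and reaches consistency at the optimal worst-case rate. When past constraints are kept, the models and policies themselves converge.

The results have three limits. First, the limiting policy is the best that the data certify, which may be worse than the best policy for the true human. Second, Theorem 3 bounds iterations and interactions. Like the general estimation problem of [1], each projection has size exponential in $T$, and we obtain polynomial running time only for the class in Theorem 2. Third, the lower bounds of Theorem 5 use adaptively chosen constraints. The optimal rate for a fixed list of features, or for $\Gamma\gg T$, remains open.

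## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Write $u(\omega)-v(\emptyset)$ as the sum of the increments of $v$ along $\omega$. The increments at machine moves add up to $\log Q_P^u(\omega)+T\log|\mathcal M|$. Each increment at a human move has conditional mean zero under $PQ$. Subtract $\log Q(\omega)$ and take expectations. ∎

We record two further properties of (2), valid for both $u=\gamma r$ and $u=\tilde u_P$.

*Positivity.* All values $v(x)$ lie between $\min u$ and $\max u$. Hence every conditional probability of $Q_P$ and $\tilde Q_P$ is at least $e^{-\Gamma-1}/|\mathcal M|$.

*Continuity.* If $P_j\to P$, the conditionals of $Q_{P_j}$ and $\tilde Q_{P_j}$ converge to those of $Q_P$ and $\tilde Q_P$ at every machine node with $P(x)>0$.

To see this, note that $P_j(h|x)=P_j(xh)/P_j(x)$ converges at human nodes with $P(x)>0$. So the terminal values converge on paths with $P(\omega)>0$. Now use backward induction over nodes with $P(x)>0$. All children of such a machine node are again such nodes. At a human node, any other child has a bounded value and a weight tending to zero. Thus the values converge at all these nodes, and so do the policies.

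**Proof of Lemma 2.** For (3), take
$$b_\omega(P')=\tilde Q_{P'}(\omega)\big(\gamma r(\omega)-\log\tilde Q_{P'}(\omega)\big),\qquad c_\omega(P')=\tilde Q_{P'}(\omega)/A.$$
Regularity follows from positivity, continuity and (4).

For a general regular score, consider the terms one at a time. A term of $\Phi(P)$ is continuous where $P(\omega)>0$ and tends to $0$ as $P(\omega)\to0$. A term of $S(P',P)$ is continuous in $P'$ where $P'(\omega)>0$ and tends to $-\infty$ as $P'(\omega)\to0$. This proves both continuity claims.

Let $P\in\mathcal K$ and $P_s=(1-s)P^++sP$ with $0<s<1$. Write $c=\Phi(P^+)-a(P^+)$. By minimality and linearity in the second argument,
$$c\le\Phi(P_s)-a(P_s)=(1-s)\big[S(P_s,P^+)-a(P^+)\big]+s\big[S(P_s,P)-a(P)\big].$$
The first bracket is at most $c$, so the second is at least $c$. Let $s\to0$. ∎

**Proof of Lemma 3.** Write $Q=Q_P$ and $\tilde Q=\tilde Q_P$, with value functions $v$ and $\tilde v$. The recursion (2) is monotone and commutes with adding constants. Hence $\Delta=v-\tilde v$ lies in $[0,1]$ at every node. Put
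$$y=e^{-\Delta},\qquad Z(x)=Q(x)/\tilde Q(x),\qquad Y=Z\,(3-2\Delta).$$
We claim that $Y$ is a supermartingale under $PQ$.

At a human move, $Z$ does not change and $\Delta(x)=\sum_hP(h|x)\Delta(xh)$. So the mean of $Y$ is preserved.

At a machine move, $Q(m|x)/\tilde Q(m|x)=y(x)/y(xm)$. It follows that $\sum_mQ(m|x)y(xm)=y(x)$. The function $\varphi(y)=(3+2\log y)/y$ has $\varphi''(y)=4y^{-3}\log y\le0$ on $(0,1]$. By Jensen's inequality,
$$\sum_mQ(m|x)Y(xm)=Z(x)y(x)\sum_mQ(m|x)\varphi(y(xm))\le Z(x)y(x)\varphi(y(x))=Y(x).$$
This proves the claim. Since $Z\le Y$, we obtain $E_{PQ}[Z(\omega)]\le Y(\emptyset)\le3$.

For the second inequality we may assume $P'\ll P$, since otherwise $B(P',P)=\infty$. Summing over paths with $P(\omega)>0$, Cauchy–Schwarz gives
$$\mathrm{TV}(PQ,P'Q)^2=\Big(\sum Q\,(P-P')_+\Big)^2\le\Big(\sum\frac{PQ^2}{\tilde Q}\Big)\Big(\sum P\tilde Q\,(1-P'/P)_+^2\Big).$$
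The first factor is at most $3$. We have $(1-z)_+^2\le2(z\log z-z+1)$ for $z\ge0$. So the second factor is at most $2D(P'\tilde Q\|P\tilde Q)$, which by (4) is at most $2A\,B(P',P)$. ∎

## Appendix B. Proof of Theorem 1

We use Babichenko's lower bound for approximate fixed points [20]. There are constants $\lambda,\alpha>0$ with the following property. Suppose a randomized algorithm queries values of a map $F:[0,1]^d\to[0,1]^d$ that is $\lambda$-Lipschitz in the maximum norm. If for every such map it finds, with probability at least $2/3$, a point with $\|F(z)-z\|_\infty\le\alpha$, then it needs $2^{\Omega(d)}$ queries. We may assume $\alpha\le1/2$. Put $\epsilon_0=\alpha/4$.

*The instance.* Let $T=2dK$. Call the first $dK$ rounds early and the rest late. Divide the rounds into $d$ groups, each with $K$ early and $K$ late rounds. The feature $f_i$ is the average of $h_t$ over group $i$. The reward is $r=\sum_{t\text{ early}}m_th_t$.

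Let $\sigma(p)=e^p/(1+e^p)$, and let $\bar m_i$ be the average of the early machine actions in group $i$. Let $\hat z_i\in[0,1]$ minimize $|\sigma(1/4+\hat z_i/2)-\bar m_i|$. The map $\bar m_i\mapsto\hat z_i$ is $10$-Lipschitz, because $\sigma'\ge1/5$ on $[1/4,3/4]$.

The human answers with fair coins in early rounds, and with Bernoulli$(F_i(\hat z))$ variables in the late rounds of group $i$. One interaction, under any policy, can be simulated with one query to $F$. The true moment of $f_i$ is $1/4+E[F_i(\hat z)]/2$.

*The unmodified estimates.* Suppose the prescribed moments are $p_i$. The causal entropy is at most the sum of the marginal entropies of the responses. By concavity, it is therefore at most $2K\sum_i\mathbb H(\mathrm{Bernoulli}(p_i))$. The model with independent Bernoulli$(p_i)$ responses in group $i$ attains this bound. By strict concavity it is the unmodified estimate for every full-support policy. It predicts the moments $p_i$ under all policies.

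*The reduction.* Suppose this model is $\epsilon_0$-consistent. Then $p_i\in[1/8,7/8]$. By (2), its best response plays independent Bernoulli$(\sigma(p_i))$ actions in the early rounds of group $i$. Write $p_i=1/4+z_i/2$, and let $\bar z$ be $z$ clipped to $[0,1]^d$. The map $\bar m_i\mapsto\hat z_i$ sends $\sigma(p_i)$ to $\bar z_i$. The maximal inequality for sub-Gaussian variables gives
$$E\|\hat z-\bar z\|_\infty\le10\sqrt{\log(2d)/(2K)}.$$
Consistency gives $\|z-E[F(\hat z)]\|_\infty\le2\epsilon_0$. Hence
$$\|\bar z-F(\bar z)\|_\infty\le\|z-F(\bar z)\|_\infty\le2\epsilon_0+10\lambda\sqrt{\log(2d)/(2K)}.$$
This is at most $\alpha$ for a suitable $K=O(\log d)$. So $2^{\Omega(d)}=2^{\Omega(T/\log T)}$ interactions are needed. ∎

## Appendix C. Proof of Theorem 2

Call a node of even length *internal* if it is empty or is a prefix of one of the $p$ paths. An internal node is its own *label*. Any other node of even length is labeled by its shortest non-internal prefix of even length, which we call an *exit label*. There are at most $(pT+1)(1+|\mathcal H||\mathcal M|)$ labels.

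Let $s_t$ be the label before round $t$. Then $s_{t+1}$ is a function of $(s_t,m_t,h_t)$, and an exit label never changes. Add the indicators of all events $\{s_t=s,\ m_t=m,\ h_t=h\}$ as features. The original features are linear combinations of these.

*Estimation.* Suppose $Q$ has full support and depends on the past only through $(t,s_t)$. Define
$$P(h\,|\,t,s,m)=P^*Q(h_t=h\mid s_t=s,\ m_t=m),$$
taking the uniform distribution if the conditioning event is null. By induction on $t$, the triple $(s_t,m_t,h_t)$ has the same law under $PQ$ and $P^*Q$. So $P$ satisfies all constraints. Since conditioning reduces entropy, no feasible model has larger causal entropy. By strict concavity, $P$ is the unmodified estimate.

*Optimization.* Let $\sum_tr_t$ be the decomposable part of the reward. At a node with exit label $s$, backward induction in (2) shows that $v$ is $\gamma$ times the decomposable reward collected so far, plus a function of $(t,s)$. Therefore
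$$Q_P(m\,|\,t,s)\propto\exp\Big(\gamma\sum_hP(h\,|\,t,s,m)\,r_t(h,m)\Big).\tag{7}$$
The remaining conditionals come from (2) on the internal nodes. So $Q_P$ again has full support and depends only on $(t,s_t)$. Both steps take polynomially many operations.

*Convergence.* At internal labels, $P$ does not depend on $Q$. At an exit label $s$, the conditionals $P(\cdot|t,s,\cdot)$ depend on $Q$ only through $Q(\cdot|t',s)$ for $t'<t$.

Suppose $\hat Q^{(n)}$ and $\hat Q^{(n+1)}$ agree at exit labels in rounds up to $n$. This is vacuous for $n=0$. Then $\hat P^{(n)}$ and $\hat P^{(n+1)}$ agree in rounds up to $n+1$. By (7), so do $\hat Q^{(n+1)}$ and $\hat Q^{(n+2)}$ at exit labels. Induction up to $n=T-1$ completes the proof. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

Write $P_n=\hat P^{(n)}$ and $Q_n=\hat Q^{(n)}$.

**Part 1.** If $P\ne P'$ have midpoint $\bar P$, then by (4)
$$\Phi(P)+\Phi(P')-2\Phi(\bar P)=B(P,\bar P)+B(P',\bar P)>0.$$
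Since $\Phi$ is continuous, it is strictly convex, and $P_0$ is well defined. Lemma 2 with $a=0$ gives
$$S(P_0,P)\ge\Phi(P_0)\qquad\text{for every model }P.\tag{8}$$
Taking $P$ uniform shows that $P_0$ has full support.

Suppose inductively that $P^*\ll P_{n-1}$. The objective $B(\cdot,P_{n-1})$ is finite exactly on the face $\{P\ll P_{n-1}\}$ of $\mathcal C_H$. On that face it equals $\Phi$ minus the linear function $S(P_{n-1},\cdot)$. The intersection of the face with $\mathcal K_n$ is compact and convex, and contains $P^*$. So $P_n$ exists and is unique. Lemma 2 gives
$$S(P_n,P)\ge S(P_{n-1},P)+B(P_n,P_{n-1})\qquad\text{for }P\in\mathcal K_n,\ P\ll P_{n-1}.\tag{9}$$
In particular, each such $P$ satisfies $P\ll P_n$. This continues the induction.

Take $P=P^*$ in (9). Since $Q_n=Q_{P_{n-1}}$, Lemma 3 yields
$$S^{(n)}-S^{(n-1)}\ge B(P_n,P_{n-1})\ge\varepsilon_n^2/(6A).$$
Also $S^{(n)}\le\Phi(P^*)$ by (4).

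**Part 2.** Summing the increments gives
$$\sum_n\varepsilon_n^2\le6A\big(\Phi(P^*)-S^{(0)}\big)=6A\,B(P^*,P_0).$$
So far we have used only that $P_0$ has full support. By (8) and (5),
$$B(P^*,P_0)\le\Phi(P^*)-\Phi(P_0)\le1+\Gamma.$$

For the remark, let $P_0$ be uniform. Then $\tilde u_{P_0}=\gamma r-1$, so $\tilde Q_{P_0}=Q_1$ and $S^{(0)}=J_{P^*}(Q_1)-1$. Combine this with $\Phi(P^*)\le V(P^*)$.

**Part 3.** Let $P^\infty$ be a cluster point of $(P_n)$. The sets are closed and nested, so $P^\infty\in\mathcal K_\infty$. Applying (9) inductively to $P^\infty$ shows that $B(P^\infty,P_n)$ is finite and nonincreasing. By continuity of $S(\cdot,P^\infty)$, it tends to zero along a subsequence. Hence it tends to zero.

By (4), $D(P^\infty\tilde Q_{P_n}\|P_n\tilde Q_{P_n})\to0$. Pinsker's inequality and the uniform positivity of $\tilde Q_{P_n}$ give $P_n\to P^\infty$.

Next, $S(P^\infty,P^*)=\lim S^{(n)}>-\infty$, so $P^*\ll P^\infty$. By the continuity property in Appendix A, the policies converge to $Q_{P^\infty}$ at all nodes with $P^\infty(x)>0$. These include all nodes with $P^*(x)>0$. Consequently
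$$P_nQ_n\to P^\infty Q_{P^\infty},\qquad P^*Q_n\to P^*Q_{P^\infty}.$$
For a feature matched infinitely often, pass to the limit in $E_{P_nQ_n}[f]=E_{P^*Q_n}[f]$.

**Part 4.** Matching the step-dependent feature means that $J_P(Q_k)=J_{P^*}(Q_k)=L^{(k)}$ for all $P\in\mathcal K_k$. For $1\le k<n$ we have $P_{n-1}\in\mathcal K_k$, so
$$J_{P_{n-1}}(Q_n)=V(P_{n-1})\ge J_{P_{n-1}}(Q_k)=L^{(k)}.$$
By the chain rule, $J_P(Q)$ is the $PQ$-expectation of $\gamma r+\sum_x\mathbb H(Q(\cdot|x))$, where the sum is over the machine nodes of the path. This function takes values in an interval of length $\Gamma+T\log|\mathcal M|$. Therefore
$$\big|L^{(n)}-V(P_{n-1})\big|\le(\Gamma+T\log|\mathcal M|)\,\varepsilon_n.$$
This proves the inequality in part 4. It also shows that $L^{(n)}\to V(P^\infty)$. By part 3, $L^{(n)}=J_{P^*}(Q_n)\to J_{P^*}(Q_{P^\infty})$ as well. Finally, for every $k$,
$$L^{(k)}=\min_{P\in\mathcal K_\infty}J_P(Q_k)\le\max_Q\min_{P\in\mathcal K_\infty}J_P(Q)\le V(P^\infty).$$
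The remaining equalities follow on letting $k\to\infty$. ∎

**Proof of Corollary 1.** At iteration $n$, compute the empirical moments from fresh interactions under $Q_n$. If all predictions of $P_{n-1}$ are within $3\epsilon/4$ of them, stop and output $P_{n-1}$. Otherwise let $\mathcal K_n$ consist of the models whose moments under $Q_n$ are within $\epsilon/4$ of the empirical ones.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all empirical moments in the first $n_0$ iterations are within $\epsilon/4$ of the truth. On this event $P^*\in\mathcal K_n$ throughout, and any output is $\epsilon$-consistent. Every iteration that does not stop has $\varepsilon_n>\epsilon/2$. By part 2 there are at most $24(1+\Gamma)A/\epsilon^2<n_0$ such iterations. ∎

## Appendix E. Proof of Theorem 4

Fix $n$ and write $Q=\hat Q^{(n)}$, which has full support. Put
$$R(P)=V(P)-J_P(Q),\qquad H(P)=E_{PQ}[-\log P]\in[0,A].$$
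The models in $\mathcal K_n$ that satisfy (6) are the minimizers of the continuous convex function $R$. They form a nonempty compact convex set. The strictly concave function $H$ has a unique maximizer $\hat P^{(n)}$ on it.

For $\mu>0$, the function
$$S_\mu(P',P)=J_P(Q_{P'})+\mu E_{PQ}[\log P']$$
is a regular score, by Appendix A, the optimality of $Q_P$ and Gibbs' inequality. Its diagonal is $V-\mu H$. Let $P_\mu$ minimize $R-\mu H$ over $\mathcal K_n$. Apply Lemma 2 with $a(P)=J_P(Q)$ and $P=P^*$. Since $\log P_\mu\le0$,
$$J_{P^*}(Q_{P_\mu})-J_{P^*}(Q)\ge R(P_\mu)-\mu H(P_\mu)\ge\rho_n-\mu A.\tag{10}$$

Comparison with $\hat P^{(n)}$ gives $R(P_\mu)-\mu H(P_\mu)\le\rho_n-\mu H(\hat P^{(n)})$. Hence $R(P_\mu)\le\rho_n+\mu A$ and $H(P_\mu)\ge H(\hat P^{(n)})$. By uniqueness, $P_\mu\to\hat P^{(n)}$ as $\mu\to0$.

Choose a sequence $\mu\to0$ along which the conditionals of $P_\mu$ converge at every node. Use the limits as the conditionals of $\hat P^{(n)}$. This choice depends only on $\mathcal K_n$ and $Q$. The recursion (2) is continuous in the conditionals, so $Q_{P_\mu}\to\hat Q^{(n+1)}$. The limit of (10) is the claimed improvement.

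The uniform policy has regularized reward at least $T\log|\mathcal M|+\gamma\min r$. No policy exceeds $T\log|\mathcal M|+\gamma\max r$. Thus $\sum_n\rho_n\le\Gamma$. ∎

## Appendix F. Proof of Theorem 5

Deployed policies have full support, so every linear constraint on $P$ can be written as a moment constraint. We announce constraints adaptively, keep all earlier ones, and finally exhibit one human who satisfies them all. Since the rule is deterministic, this suffices.

Let $\mathcal M=\{0,1\}$, and call two of the responses $0$ and $1$. In both parts $r=\mathbf 1\{h_k=1\}$ for some $k$, so $\gamma=\Gamma$. The set $\mathcal K_1$ requires $h_1=\dots=h_{k-1}=0$ whatever the machine does.

For $P\in\mathcal K_1$, let $\theta_P(m^k)$ be the probability of $h_k=1$ after $m^k$. This is linear in $P$. By (2), against any model in $\mathcal K_1$, the policy $Q_P$ draws $m^k$ from the distribution
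$$q_P\propto e^{\gamma\theta_P}$$
and then plays uniformly.

### Part (a)

Let $d=\lfloor\Gamma/8\rfloor$ and $k=d+1$. Let $b=2^s$ be the largest power of two not exceeding $1/(48\epsilon^2)$, and put $\kappa=(3b)^{-1/2}$. The hypotheses give
$$b\ge2,\qquad b>\frac1{96\epsilon^2},\qquad \kappa\ge4\epsilon,\qquad 4s\le T/4,\qquad k\le T/4.$$

*Step 1: many moments that can be set independently.* Each response can encode $\ell=\lfloor\log_2|\mathcal H|\rfloor$ bits. Use the responses after round $k$ to encode a uniform seed of $4s$ bits, followed by signs $\sigma_1,\dots,\sigma_I$, where
$$I=\ell(T-k)-4s\ge\ell T/2\ge A/4.$$
Read the seed as a polynomial of degree at most three over the field with $b$ elements. The first bits of its $b$ values give four-wise independent uniform signs $\xi_1,\dots,\xi_b$.

For $c\in\mathbb R^b$ and $X=\sum_lc_l\xi_l$, we have $EX^4\le3(EX^2)^2$. By Hölder's inequality,
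$$E|X|\ge\frac{(EX^2)^{3/2}}{(EX^4)^{1/2}}\ge\frac{\|c\|_2}{\sqrt3}\ge\kappa\|c\|_1.$$
The left side is the support function of the compact convex set of vectors $E[\phi\,\xi]$, where $\phi$ ranges over functions of the seed with $|\phi|\le1$. That set therefore contains $[-\kappa,\kappa]^b$.

The human may draw each $\sigma_j$ with any conditional mean $\phi$ given $m^k$ and the seed. Denote the $N=Ib$ products $\sigma_j\xi_l$ by $\chi_1,\dots,\chi_N$. It follows that the means $E[\chi_i\mid m^k]$ can be prescribed arbitrarily in $[-\kappa,\kappa]$, separately for each $i$ and $m^k$, and independently of $\theta$.

*Step 2: confining the policy.* Identify each binary string $a$ of length at most $d$ with the word $a10\cdots0$ of length $k$. Only the zero word is left over. For $w\in\{0,1\}^d$, set $\theta_w(0^k)=0$ and
$$\gamma\,\theta_w(a)=6d+\sum_{j=1}^{|a|}\big(8\cdot\mathbf 1\{a^j=w^j\}-6\big)\in[0,8d].$$
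These are probabilities because $8d\le\gamma$.

The construction has phases $p=0,\dots,d$. At the start of phase $p$ we have fixed a prefix $w^p$. We announce that $\theta_P$ lies in the convex hull of the $\theta_w$ with that prefix.

Any model $P$ chosen during this phase has $\theta_P=E_{w\sim\nu}[\theta_w]$ for some distribution $\nu$ on extensions of $w^p$. Construct $z\in\{0,1\}^d$ by always moving to a child prefix of larger $\nu$-mass. Then $z$ extends $w^p$. We claim that
$$q_P(G)\ge1/2,\qquad\text{where }G=\{z^j:p\le j\le d\}.\tag{11}$$

Give each word the weight $e^{\gamma\theta_P}$. A string that is not a prefix of $z$ has $\nu$-mass at most $1/2$. So each symbol after leaving $z$ lowers $\gamma\theta_P$ by at least $2$. The strings that leave $z$ at $z^j$ therefore have total weight at most $\sum_{i\ge1}2^{i-1}e^{-2i}<1/5$ times the weight of $z^j$.

Along $w^p$, each symbol raises $\gamma\theta_P$ by $2$. So the proper prefixes of $w^p$ have total weight less than $1/5$ of the weight of $w^p$. All strings together thus weigh at most $(6/5)^2$ times the weight of $G$. The zero word weighs at most $e^{-6d}$ times the weight of $w^p$. This proves (11) for $d\ge1$. For $d=0$ there are two words of equal weight, and (11) holds with equality.

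*Step 3: forcing errors.* Keep a list of pairs $(z,i)$, initially empty. While the list has fewer than $N$ entries, do the following at each iteration.

Construct $z$ and $G$ from the current model $P$, and choose an index $i$ that is not in the list. Prescribe $E[\chi_i\mid a]=\pm\kappa$ for all $a\in G$, with one common sign. Announce the resulting moment of
$$f=\tfrac12\big(1+\mathbf 1\{m^k\in G\}\,\chi_i\big),$$
which is $\frac12\pm\frac12\kappa\,q_P(G)$. By (11), one of the two values differs from the model's prediction by at least $\kappa/4\ge\epsilon$. Choose that sign, and add $(z,i)$ to the list.

When the list has $N$ entries, the phase ends. If $p<d$, choose $w_{p+1}$ to agree with $z_{p+1}$ for at most half of the entries, and delete the entries that disagree.

The set $G$ of a deleted entry contains no extension of $w^{p+1}$, while all later sets $G$ consist of such extensions. The indices of the remaining entries are not reused while they remain. So no mean is prescribed twice. By Step 1, there is a human with $\theta=\theta_w$ for the final $w$ and with all the prescribed means. This human satisfies every announced constraint.

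Each phase contains at least $N/2$ errors, and $d+1\ge(1+\Gamma)/9$. The total is at least
$$\frac{(d+1)Ib}{2}\ge\frac{1+\Gamma}9\cdot\frac A4\cdot\frac1{192\,\epsilon^2}\ge\frac{(1+\Gamma)A}{7000\,\epsilon^2}.$$

### Part (b)

Let $k=T/2$, and identify words of length $k$ with $0,\dots,2^k-1$. In $\mathcal K_1$ require also that $\theta_P(0)=1/2$, and that the law $y_P$ of the last $k$ responses does not depend on the machine's actions. These are linear constraints. Every pair $(\theta,y)$ with $\theta(0)=1/2$ is realized by some model in $\mathcal K_1$.

For $P,P'\in\mathcal K_1$, Lemma 1 gives $V(P)-J_P(Q_{P'})=D(q_{P'}\|q_P)$. Since $\theta_P(0)=\theta_{P'}(0)$, the policy $Q_{P'}$ is optimal for $P$ exactly when $\theta_{P'}=\theta_P$.

For $j=1,\dots,2^k-1$ in turn, use two iterations.

In the first, let $\hat\theta$ belong to the model whose policy is deployed. Choose $c_j\in\{0,1\}$ with $c_j\ne\hat\theta(j)$, and announce
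$$\theta_P(j)=c_j+\big(\hat\theta(j)-c_j\big)\,y_P(j).\tag{12}$$
In the second, announce $y_P(j)=0$.

Before (12) is announced, the constraints beyond $\mathcal K_1$ say exactly that $y_P(i)=0$ and $\theta_P(i)=c_i$ for $1\le i<j$. A model with $\theta=\hat\theta$ and $y$ concentrated on $j$ satisfies these and (12). The deployed policy is optimal for that model. By monotonicity, the next policy must be optimal for it too.

The rule must therefore choose a model with $\theta=\hat\theta$, and (12) then forces $y(j)=1$. At the second iteration, the indicator that the last $k$ responses equal $j$ has predicted moment $1$ and announced moment $0$. This is a $1$-error.

The human with $y$ concentrated on $0$, $\theta(0)=1/2$ and $\theta(j)=c_j$ for $j\ge1$ satisfies all the constraints. There are $2^{T/2}-1$ errors. ∎
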